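# 3D phase unwrapping from few angles via total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ptychographic tomography, the projections of an object are observed only modulo the wavelength $\lambda$. Total variation (TV) regularization has been proposed both to remove this ambiguity and to reduce the number $L$ of illumination angles. We ask whether it can do both at once. For objects of unit total variation, exit waves with root-mean-square error $\eta$, and sufficiently small $\lambda$, we prove that the optimal worst-case error in the unwrapped projections is
$$\min\Big\{1,\ \frac1L\Big(1+\frac{\log(1/\lambda)}{\log(1/\eta)}\Big)\Big\}$$
up to absolute constants. The same law holds for the object in $L^1$, up to a logarithmic factor, and TV minimization attains it. Exact data therefore give error $O(1/L)$ at every wavelength, whereas at any fixed positive noise level no fixed number of angles suffices as $\lambda\to0$. We also prove non-asymptotic guarantees, and a logarithmic error floor that no number of angles can remove.

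---

A beam that crosses a thick specimen can accumulate many cycles of phase, and its exit wave records only the fractional part. Fabian, Haldar, Leahy and Soltanolkotabi [1] reconstruct integrated circuits directly from this nonlinear model. They argue, and observe in simulations, that TV regularization both suppresses phase wrapping and allows fewer angles. Their theory concerns convergence to a stationary point, and does not say how much ambiguity the prior leaves. This suggests a question: *how many angles does a TV prior need to unwrap an object with a very large number of fringes?*

Earlier guarantees use assumptions of a different kind. For the modulo Radon transform, Beckmann, Bhandari and Krahmer [2] prove injectivity when the projections are continuous, and give recovery guarantees for band-limited projections. Further inversion methods appear in [3, 4]. Fannjiang [5] proves uniqueness for discrete 3D unwrapping under the Itoh condition, which limits the difference between neighbouring voxels in terms of the wavelength. Ilmavirta and Paternain [6] point out that certain unbounded functions have integer line integrals and are completely transparent. Recovery results for TV such as [7, 8] concern linear measurements. These works do not treat a TV ball under wrapping, where projections may jump by arbitrarily many wavelengths.

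In this paper we determine the worst-case error over such a ball in the many-fringe limit. Noise and wrapping together divide the effective number of angles by $1+\log(1/\lambda)/\log(1/\eta)$. To see why, note that a wrapping error has projections that resemble staircases. An exact step requires an edge parallel to the beam, so each angle costs its own share of total variation. With noise, an edge can be parallel to different beams at different length scales, and the ratio of logarithms counts the available groups of scales. Our lower bound realizes this by a diffuse version of the classical Venetian blind construction [9, 10]. Our upper bound rests on an inequality for projections of functions of bounded variation. Its proof uses a square-sum estimate for curves in the spirit of Jones [11].

## 1 Wrapped projections in 3D

Let $D\subset\mathbb R^2$ be the closed unit disc. An object is a real function $d(x,z)$ of bounded variation on $\mathbb R^3$ that vanishes outside $D\times[0,1]$. We write $\mathrm{TV}(d)$ for the total mass of its distributional gradient. Weighted anisotropic versions, as used in [1], are equivalent to it when the weights are positive. Throughout, $c$ and $C$ denote positive absolute constants.

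### 1.1 From the object to exit waves.

The object rotates about the $z$ axis through $L\ge2$ equispaced angles. With $\theta_\ell=(\cos\frac{\pi\ell}L,\sin\frac{\pi\ell}L)$, its projections and exit waves are
$$T_\ell d(s,z)=\int d(s\theta_\ell+t\theta_\ell^\perp,z)\,dt,\qquad g_\ell(d)=\exp\Big(\frac{2\pi i}{\lambda}T_\ell d\Big).$$
We normalize the TV budget to one by rescaling $\lambda$. Then $1/\lambda$ measures the number of fringes that the budget allows. We assume $0<\lambda\le1$.

### 1.2 From diffraction patterns to a noise level.

For a family $h=(h_\ell)$ of waves, put
$$\|h\|^2=\frac1L\sum_{\ell=1}^L\|h_\ell\|^2_{L^2([-1,1]\times[0,1])}.$$
The detector in [1] records $|\mathbf Ag_\ell|$, where $\mathbf A$ is a bounded linear operator. This map is Lipschitz, so our lower bounds apply to the diffraction data as well.

For the upper bounds we assume that phase retrieval has determined the exit waves to a given accuracy in $\|\cdot\|$. Unknown global phases change this accuracy by only a constant factor if the detector includes a vacuum margin. The same is true of absorption if the transmitted amplitude is bounded below.

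### 1.3 The wrapping ambiguity.

Since $\|g(d)-g(d')\|=\|g(d-d')-1\|$, the ambiguity at noise level $\eta\in[0,\frac12]$ is described by the set of *ghosts*
$$\mathcal G=\mathcal G(L,\lambda,\eta)=\{u:\ \mathrm{TV}(u)\le1,\ \|g(u)-1\|\le\eta\}.$$
We measure its size both in the projections and in the object:
$$\|u\|_{\rm pr}=\frac1L\sum_{\ell}\|T_\ell u\|_{L^1},\qquad E=\sup_{u\in\mathcal G}\|u\|_{\rm pr},\qquad E_1=\sup_{u\in\mathcal G}\|u\|_{L^1}.$$
Every ghost satisfies $|\int u|\le\|u\|_{\rm pr}\le\|u\|_{L^1}\le1$.

## 2 Reconstruction via TV minimization

Suppose that $\mathrm{TV}(d^*)\le\frac12$ and that we are given $h$ with $\|h-g(d^*)\|\le\eta/2$. Consider
$$\hat d\in\arg\min\{\mathrm{TV}(d):\ \|g(d)-h\|\le\eta/2\}.\tag{2.1}$$
A minimizer exists by compactness of TV balls in $L^1$. The triangle inequality gives $\hat d-d^*\in\mathcal G$, so the two reconstruction errors are at most $E$ and $E_1$.

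Conversely, let $u\in\mathcal G$. The objects $\pm u/2$ are both consistent with the data $h=\frac12\big(g(u/2)+g(-u/2)\big)$. Every method therefore has worst-case errors at least $E/2$ and $E_1/2$. Thus $E$ and $E_1$ are the minimax errors up to a factor of two.

The penalized formulation behaves in the same way. Suppose $\mathrm{TV}(d^*)\le\frac14$ and $\|h-g(d^*)\|\le\eta/4$, with $\eta>0$. Comparison with $d^*$ shows that every global minimizer of $\|g(d)-h\|^2+\frac{\eta^2}4\mathrm{TV}(d)$ lies in $d^*+\mathcal G$.

## 3 Stability theory

Define
$$\kappa=1+\frac{\log(1/\lambda)}{\log(1/\eta)},$$
with $\kappa=1$ when $\eta=0$. Our main result is the following.

**Theorem 3.1.** *For every $L\ge2$ there is $\lambda_0(L)>0$ with the following property. Let $\lambda\le\lambda_0(L)$ and $0\le\eta\le\frac12$, and put $\varepsilon=\min\{1,\kappa/L\}$. Then*
$$c\,\varepsilon\le E\le C\varepsilon,\qquad c\,\varepsilon\le E_1\le C\varepsilon\log(2/\varepsilon).$$

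For example, let $\eta=\lambda^{1/k}$ and $\lambda\to0$. A small projection error $\varepsilon$ then requires, and is achieved with, a number of angles of order $(1+k)/\varepsilon$. The exponent $k$ matters even though the noise tends to zero for every $k$.

The factor $\kappa$ is due to wrapping alone. If the unwrapped phases were observed with error $\eta$, the projection error would be at most $\lambda\eta$. By (A.5) below, the object error would be $O(1/L)$ as $\lambda\to0$.

The upper bounds follow from an estimate that holds at every wavelength. It is proved, together with Theorem 3.3, in Appendix A.

**Theorem 3.2.** *For $0<\eta\le\frac12$, let $n=1+\lceil\log_2\frac1{\lambda\eta}\rceil$ and*
$$\beta=\min\Big\{1,\ \kappa\Big(\frac1L+\frac{\log^2n}{\sqrt n}\Big)\Big\}.$$
*For $\eta=0$, let $\beta=1/L$. Then $E\le C\beta$ and $E_1\le C\beta\log(2/\beta)$.*

With exact data, the projection error is thus $O(1/L)$ however often the phase wraps. If the refractive index is also bounded, this rate persists under polynomially small noise.

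**Theorem 3.3.** *If $u\in\mathcal G$ and $|u|\le B$, where $B\ge1$, then*
$$\|u\|_{\rm pr}\le \frac CL+CL\Big(\frac{B\eta^2}{\lambda}\Big)^{1/3}.$$
*In particular, $\|u\|_{\rm pr}\le C/L$ whenever $\eta\le L^{-3}\sqrt{\lambda/B}$.*

## 4 Indistinguishable objects

The lower bounds come from ghosts with a large integral. They show that even the mean refractive index cannot be estimated at a better rate. The constructions are given in Appendices B and C.

**Theorem 4.1.** *Let $\lambda$ be sufficiently small in terms of $L$.*

1. *The set $\mathcal G(L,\lambda,0)$ contains a function $u$ with $\int u\ge c/L$.*
2. *For each integer $1\le m\le L$, the set $\mathcal G(L,\lambda,\lambda^{1/(5m)})$ contains a function $u$ with $\int u\ge cm/L$.*

*In both cases $|u|\le C$.*

The positive and negative parts of such a ghost are bounded nonnegative objects whose exit waves agree to within the noise level. Positivity and a fixed bound on the refractive index therefore do not improve the order in Theorem 3.1.

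The next result shows that Theorem 3.2 needs a slowly decaying term that does not depend on $L$.

**Theorem 4.2.** *Let $\lambda\le c$ and $C\sqrt\lambda\log^2(1/\lambda)\le\eta\le\frac12$. For every $L\ge2$, the set $\mathcal G(L,\lambda,\eta)$ contains a function $u$ with*
$$\int u\ge\frac{c}{\log^2(1/\lambda)}.$$

Consequently, no number of angles gives Hölder stability on the TV ball uniformly in $\lambda$. It also follows that $\lambda_0(L)\le e^{-c\sqrt L}$ for large $L$, so Theorem 3.1 is necessarily asymptotic.

We have not determined the best power of the logarithm between Theorems 3.2 and 4.2, nor whether the factor $\log(2/\varepsilon)$ is needed for $E_1$. The results concern worst-case noise and a continuous detector. They do not assert that a local algorithm finds a global minimizer of (2.1).

## References

[1] Z. Fabian, J. Haldar, R. Leahy and M. Soltanolkotabi, "3D phase retrieval at nano-scale via accelerated Wirtinger flow," arXiv:2002.11785, 2020.

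[2] M. Beckmann, A. Bhandari and F. Krahmer, "The modulo Radon transform: theory, algorithms and applications," arXiv:2105.04194, 2021.

[3] M. Beckmann, A. Bhandari and M. Iske, "Fourier-domain inversion for the modulo Radon transform," arXiv:2307.13114, 2023.

[4] M. Beckmann and C. Dittert, "On an analytical inversion formula for the modulo Radon transform," arXiv:2412.05711, 2024.

[5] A. Fannjiang, "3D tomographic phase retrieval and unwrapping," arXiv:2208.04798, 2022.

[6] J. Ilmavirta and G. P. Paternain, "Functions of constant geodesic X-ray transform," *Inverse Problems*, 2019.

[7] D. Needell and R. Ward, "Stable image reconstruction using total variation minimization," arXiv:1202.6429, 2012.

[8] A. Deniţiu, S. Petra, Cl. Schnörr and Ch. Schnörr, "Phase transitions and cosparse tomographic recovery of compound solid bodies from few projections," *Fundamenta Informaticae*, 2014.

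[9] K. J. Falconer, *The Geometry of Fractal Sets*, Cambridge University Press, 1985.

[10] A. Chang, A. McDonald and K. Taylor, "Prescribed projections and efficient coverings by curves in the plane," arXiv:2310.08776, 2023.

[11] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Inventiones Mathematicae*, 1990.

[12] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[13] R. R. Coifman and R. Rochberg, "Another characterization of BMO," *Proceedings of the AMS*, 1980.

[14] F. Natterer, *The Mathematics of Computerized Tomography*, Wiley, 1986.

[15] I. S. Gradshteyn and I. M. Ryzhik, *Table of Integrals, Series, and Products*, Academic Press, §6.671.

## A Proofs of Theorems 3.2 and 3.3

We also write $T_\ell$ and $\mathrm{TV}$ for functions of fewer variables, and we use the standard approximation, slicing and coarea theorems for BV functions [12]. The seminorm $\|F\|_{\rm BMO}$ is the supremum, over intervals, of the mean absolute deviation of $F$ from its average.

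### A.1 An inequality for projections.

**Lemma A.1.** *Let $v\in BV(\mathbb R^2)$ vanish outside $D$, and let $n\ge2$ be an integer. If $\|F_\ell\|_{\rm BMO}\le1$ and $\operatorname{Lip}F_\ell\le2^n$ for all $\ell$, then*
$$\frac1L\sum_\ell\Big|\int F_\ell'\,T_\ell v\Big|\le C\,\mathrm{TV}(v)\Big(\frac nL+\sqrt n\log^2n\Big).$$

*Proof.* By shrinking and mollifying, we may assume that $v$ is smooth. Write $\omega_\ell(f)=f(x\cdot\theta_\ell)\,\theta_\ell^\perp\cdot dx$. Integration by parts and the coarea formula give
$$\int F_\ell'\,T_\ell v=-\int_{\mathbb R}\oint_{\{v=t\}}\omega_\ell(F_\ell)\,dt,$$
where the level sets are oriented by $(\nabla v)^\perp$. Almost every level set is a finite union of closed curves, and the lengths integrate to $\mathrm{TV}(v)$. It therefore suffices to prove that
$$\frac1L\sum_\ell\Big|\oint_\gamma\omega_\ell(F_\ell)\Big|\le C\Lambda\Big(\frac nL+\sqrt n\log^2n\Big)\tag{A.1}$$
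for every closed curve $\gamma\subset D$ of length $\Lambda$.

We may assume $\Lambda\le4$. Otherwise, cut $\gamma$ into arcs of length between $1$ and $2$, and close each arc through the origin. The added segments cancel in the integral, and the total length at most triples.

*Decomposing the test functions.* Let $\phi$ be an even smooth probability density supported in $[-1,1]$, and let $\phi_r=r^{-1}\phi(\cdot/r)$. Write
$$F_\ell=F_\ell*\phi_1+\sum_{j=1}^nf_{\ell j}+(F_\ell-F_\ell*\phi_{2^{-n}}),\qquad f_{\ell j}=F_\ell*(\phi_{2^{-j}}-\phi_{2^{1-j}}).$$
The first term is $C$-Lipschitz and the last is bounded by $1$. Since constants integrate to zero on $\gamma$, these two terms contribute at most $C\Lambda$.

The kernel defining $f_{\ell j}$ has mean zero, as do its derivative and its compactly supported primitive. The BMO bound therefore gives $|f_{\ell j}|\le C$ and $|f'_{\ell j}|\le C2^j$, and shows that $f_{\ell j}$ has a primitive bounded by $C2^{-j}$.

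*Decomposing the curve.* Parametrize $\gamma$ by arc length on $[0,\Lambda]$. Let $\gamma_k$ be the polygon through the points $\gamma(i2^{-k}\Lambda)$, so that $\gamma_0$ is a point. Then $\gamma_k\to\gamma$ uniformly and $\gamma_k'\to\gamma'$ in $L^2$.

For a dyadic interval $I=[t_0,t_2]$ with midpoint $t_1$, let $\Delta_I$ be the oriented triangle with vertices $\gamma(t_0),\gamma(t_1),\gamma(t_2)$. Put
$$e_I=\gamma(t_1)-\tfrac12\big(\gamma(t_0)+\gamma(t_2)\big).$$
The vectors $2|I|^{-1/2}e_I$ are the Haar coefficients of $\gamma'$, so $\sum_I|e_I|^2/|I|\le\Lambda$. The Cauchy–Schwarz inequality gives
$$\sum_{|I|>2^{-n}\Lambda}|e_I|\le\Lambda\sqrt n.\tag{A.2}$$

Let $R=\max\{2,\sqrt n/\log n\}$, and let $k(j)$ be the least $k\ge0$ with $2^{-k}\Lambda\le R2^{-j}$. Telescoping the polygons gives
$$\oint_\gamma\omega_\ell(f_{\ell j})=\oint_{\gamma_{k(j)}}\omega_\ell(f_{\ell j})+\sum_{|I|\le R2^{-j}}\oint_{\partial\Delta_I}\omega_\ell(f_{\ell j}).$$

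For a unit vector $e$, put $\sigma_\ell=|e\cdot\theta_\ell|$. At most $1+Lt$ indices satisfy $\sigma_\ell\le t$. Hence
$$\frac1L\sum_\ell\min\Big\{1,\frac1{R\sigma_\ell}\Big\}\le Q:=\frac1L+\frac{1+\log R}{R}.\tag{A.3}$$

*The polygons.* There is no contribution if $k(j)=0$. Otherwise, each edge of $\gamma_{k(j)}$ comes from an interval with $|I|>R2^{-j-1}$. Take $e$ along this edge. The bounds on $f_{\ell j}$ and its primitive show that the integral over the edge is at most
$$C\min\{|I|,\,2^{-j}/\sigma_\ell\}\le C|I|\min\{1,\,1/(R\sigma_\ell)\}.$$
Averaging over $\ell$, and summing over the edges and over $j$, gives $C\Lambda nQ$.

*The triangles.* Degenerate triangles contribute nothing. Let $\Delta_I$ have area $a>0$ and diameter $\delta\le|I|$, and take $e$ along its longest side. Then $a\le\delta|e_I|/2$.

The projection $T_\ell1_{\Delta_I}$ is a tent of area $a$ whose base has length at least $\delta\sigma_\ell$. Its variation is thus at most $4a/(\delta\sigma_\ell)$. By Green's theorem,
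$$\Big|\oint_{\partial\Delta_I}\omega_\ell(f_{\ell j})\Big|=\Big|\int f'_{\ell j}\,T_\ell1_{\Delta_I}\Big|\le C|e_I|\min\{2^j\delta,\,1/\sigma_\ell\}.$$
Only indices with $2^j\delta\le R$ occur. The sum over these is at most
$$C|e_I|\,R\log R\,\min\{1,\,1/(R\sigma_\ell)\}.$$
By (A.2) and (A.3), the triangles with $|I|>2^{-n}\Lambda$ contribute at most $C\Lambda\sqrt n\,QR\log R$. Each remaining triangle contributes at most $C2^n|I|^2$, and these terms sum to at most $C\Lambda^2\le C\Lambda$.

Finally, $R\log R\le C\sqrt n$ and $Q\le1/L+C\log^2n/\sqrt n$. Adding the contributions proves (A.1). ∎

### A.2 Steps and cutoffs.

**Lemma A.2.** *Let $p$ be supported in $[-1,1]$, with $\mathrm{TV}(p)\le V$. There is a step function $w$, supported in $[-1,1]$ and with at most $2V/\lambda$ jumps, such that $|p-w|\le\lambda|e^{2\pi ip/\lambda}-1|$ almost everywhere.*

*Proof.* Put $w_t=\lambda\lfloor p/\lambda+t\rfloor$. The coarea formula gives $\int_0^1\mathrm{TV}(w_t)\,dt\le V$. Choose $t\in[\frac14,\frac34]$ with $\mathrm{TV}(w_t)\le2V$, and let $w=w_t$. Each jump has size at least $\lambda$, which bounds their number.

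Where $\operatorname{dist}(p,\lambda\mathbb Z)<\lambda/4$, the value $w$ is the nearest multiple of $\lambda$. Elsewhere $|p-w|\le\lambda$. In both cases the claim follows from $|e^{2\pi iy}-1|\ge4\operatorname{dist}(y,\mathbb Z)$. ∎

Suppose $\psi$ and $F$ are Lipschitz, and $F=1$ at the jumps of $w$. Then $\int w\,(\psi(1-F))'=0$, and so
$$\int p\,\psi'=\int p\,(\psi F)'+\int(p-w)\big(\psi(1-F)\big)'.\tag{A.4}$$

**Lemma A.3.** *Let $Z\subset\mathbb R$ be finite and let $\rho,b>0$. There is $F:\mathbb R\to[0,1]$, equal to $1$ on $Z$, such that*
$$\|F\|_{\rm BMO}\le C/b,\qquad\operatorname{Lip}F\le1/(b\rho),\qquad\|F\|_1\le Ce^b\rho\,\#Z.$$

*Proof.* Take $F=0$ if $Z$ is empty. Otherwise let
$$\mu(s)=\sup_{r\ge\rho}\frac\rho r\,\#\big(Z\cap[s-r,s+r]\big).$$
Then $\mu\ge1$ on $Z$. Enlarging the interval gives $\mu(s)\le(1+|s-s'|/\rho)\mu(s')$, so $\log\mu$ is $1/\rho$-Lipschitz.

Moreover, $\mu$ is within a factor of two of the centred Hardy–Littlewood maximal function $Mh$ of $h=\sum_{y\in Z}1_{[y-\rho,y+\rho]}$. The Coifman–Rochberg theorem [13] states that $\|\log Mh\|_{\rm BMO}\le C$ for every nonzero $h\in L^1(\mathbb R)$.

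Let $F$ be the truncation of $1+b^{-1}\log\mu$ to $[0,1]$. The first two bounds follow. The third is the weak type $(1,1)$ inequality for $M$, applied to $\{\mu>e^{-b}\}$. ∎

### A.3 Proof of Theorem 3.2.

For an object $u$ with $\mathrm{TV}(u)\le1$, let $V(z)=\mathrm{TV}(u(\cdot,z))$. Then $\int V\le1$. For almost every $z$, we also have $\mathrm{TV}(T_\ell u(\cdot,z))\le V(z)$ and $\|u(\cdot,z)\|_1\le1$. The last bound uses the variation in $z$. For $N\ge1$ define
$$\|u\|_{(N)}=\frac1L\sum_\ell\int_0^1\ \sup_{|\psi|\le1,\ |\psi'|\le N}\int T_\ell u(s,z)\,\psi'(s)\,ds\ dz.$$
Taking $\psi(s)=\int_0^s\operatorname{sgn}T_\ell u(\cdot,z)$ shows that $\|u\|_{\rm pr}\le\|u\|_{(N)}$.

*Step 1: from projections to the object.* We claim that
$$\|u\|_1\le C/N+C\log(2N)\,\|u\|_{(N)}\qquad(1\le N\le L).\tag{A.5}$$
We use filtered backprojection [14]. Let $\chi$ be even and smooth, supported in $[-\frac14,\frac14]$, and equal to $1$ near $0$. Define $W$ on $\mathbb R^2$ and $k$ on $\mathbb R$ by $\widehat W(\xi)=\chi(|\xi|/N)$ and $\hat k(\omega)=|\omega|\chi(\omega/N)$. Polar coordinates give
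$$W(x)=\frac1{2\pi}\int_0^\pi k(x_1\cos\alpha+x_2\sin\alpha)\,d\alpha.$$
Let $W_L(x)=\frac1{2L}\sum_\ell k(x\cdot\theta_\ell)$. This quadrature is exact when $k$ is replaced by an even polynomial of degree less than $2L$. Expanding $\cos(\omega s)$ in the Fourier integral for $k$ gives, for $|x|\le2$,
$$|W(x)-W_L(x)|\le CL^2\frac{(L/2)^{2L}}{(2L)!}\le\frac CL.$$
A slice $v=u(\cdot,z)$ satisfies $\|v-W*v\|_1\le CV(z)/N$. Hence
$$\|v\|_1\le\frac{CV(z)}N+\frac CL+\frac1L\sum_\ell\|k*T_\ell v\|_{L^1[-1,1]}.$$
Each norm in the sum equals $\int T_\ell v\,(k*\sigma)$ for some $\sigma$ with $|\sigma|\le1_{[-1,1]}$. We have $\int k=0$ and $|k(s)|\le CN^2(1+N|s|)^{-2}$. Therefore $k*\sigma=\psi'$, where $|\psi|\le C\log(2N)$ and $|\psi'|\le CN$. Integration in $z$ proves (A.5).

*Step 2: ghosts.* The theorem is trivial if $\beta=1$. The case $\eta=0$ follows by letting $\eta\downarrow0$, because $\mathcal G$ increases with $\eta$. So assume $\eta>0$ and $\beta<1$, and set
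$$N=1/\beta\le L,\qquad b=\tfrac14\log(1/\eta),\qquad\rho=\lambda\sqrt\eta.$$
Since $\kappa$ is comparable to $n/b$, we have $\beta\ge c/b\ge c\eta^{1/16}$. By Step 1, it suffices to show that $\|u\|_{(N)}\le C\beta$ for every $u\in\mathcal G$. Put
$$\eta(z)^2=\frac1L\sum_\ell\|g_\ell(u)(\cdot,z)-1\|_2^2,$$
so that $\int\eta(z)^2dz\le\eta^2$.

The slices with $V(z)>\eta^{-1/8}$ have measure at most $\eta^{1/8}$. They contribute at most $N\eta^{1/8}\le C\eta^{1/16}\le C\beta$.

Fix any other slice, and admissible functions $\psi_\ell$. Apply Lemma A.2 to $p_\ell=T_\ell u(\cdot,z)$, and then Lemma A.3 to the resulting jump set. This gives $w_\ell$ and $F_\ell$, with $\|F_\ell\|_1\le C\eta^{1/8}$.

On an interval $J$, compare $\psi_\ell F_\ell$ with the product of a value of $\psi_\ell$ on $J$ and the average of $F_\ell$ over $J$. This gives
$$\|\psi_\ell F_\ell\|_{\rm BMO}\le2\|F_\ell\|_{\rm BMO}+2N\|F_\ell\|_1\le C/b.$$
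Both $\psi_\ell F_\ell$ and $\psi_\ell(1-F_\ell)$ have Lipschitz constant at most
$$N+1/(b\rho)\le C/(b\rho)\le C2^n/b.$$

Now average (A.4) over $\ell$. Lemma A.1, applied to $cb\,\psi_\ell F_\ell$, bounds the first term by
$$\frac{CV(z)}b\Big(\frac nL+\sqrt n\log^2n\Big)\le C\beta V(z).$$
Lemma A.2 bounds the second by $C\lambda\eta(z)/\rho=C\eta(z)/\sqrt\eta$. Take the suprema over $\psi_\ell$ and integrate in $z$. The result is $\|u\|_{(N)}\le C\beta+C\sqrt\eta\le C\beta$. ∎

### A.4 Proof of Theorem 3.3.

Fix a slice $v$, and keep the notation $V=V(z)$, $\eta(z)$, $p_\ell$ and $w_\ell$. Let $Z_\ell$ be the jump set of $w_\ell$, and let $\psi_\ell(s)=\int_0^s\operatorname{sgn}p_\ell$. Put $K=2V/\lambda$ and $\delta=\lambda/(BL^3)$.

Take $F_\ell=(1-K\operatorname{dist}(\cdot,Z_\ell)/\delta)_+$, or $F_\ell=0$ if $Z_\ell$ is empty. Since $\#Z_\ell\le K$,
$$\|F_\ell\|_1\le\delta,\qquad\|F_\ell'\|_1+\|(\psi_\ell F_\ell)'\|_1\le CK,\qquad\|F_\ell'\|_2\le CK/\sqrt\delta.$$
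Regard $\psi_\ell$ and $F_\ell$ as functions of $x\cdot\theta_\ell$, and define the vector fields
$$X=\sum_\ell\psi_\ell F_\ell\,\theta_\ell,\qquad Y=\sum_\ell\psi_\ell F_\ell\prod_{j<\ell}(1-F_j)\,\theta_\ell.$$
Telescoping gives $|Y|\le1$, and the product rule gives
$$|\operatorname{div}(X-Y)|\le\sum_{j<\ell}\big(|(\psi_\ell F_\ell)'|F_j+F_\ell|F_j'|\big).$$
The map $x\mapsto(x\cdot\theta_j,x\cdot\theta_\ell)$ has Jacobian at least $1/L$ in absolute value. Hence $\|\operatorname{div}(X-Y)\|_1\le CL^3K\delta\le CV/B$, and
$$\sum_\ell\int p_\ell(\psi_\ell F_\ell)'=\int v\operatorname{div}Y+\int v\operatorname{div}(X-Y)\le CV.$$
Apply Cauchy–Schwarz to the last term of (A.4). We obtain
$$\frac1L\sum_\ell\|p_\ell\|_1\le\frac{CV}L+C\eta(z)+C\,\frac{\eta(z)V}{\sqrt\delta}.$$
The left side is at most $1$, so the last fraction may be replaced by its power $2/3$. Hölder's inequality gives $\int(\eta(z)V(z))^{2/3}dz\le\eta^{2/3}$. Thus $\|u\|_{\rm pr}\le C/L+C\eta+C(\eta^2/\delta)^{1/3}$, and the last term dominates $\eta$. ∎

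## B Proofs of Theorems 4.1 and 3.1

Here and in Appendix C we construct planar functions $u$ supported in $D$, with $\mathrm{TV}(u)\le\frac13$. The object $u(x)1_{[0,1]}(z)$ then has total variation $\mathrm{TV}(u)+2\|u\|_1\le1$. We fix a smooth radial probability density $\Phi$ supported in $D$, and write $\Phi_\epsilon=\epsilon^{-2}\Phi(\cdot/\epsilon)$. In this appendix, constants in $O(\cdot)$ may depend on $L$.

The following lemma is a quantitative form of the classical construction of functions invisible from finitely many directions [14].

**Lemma B.1.** *Let $e\in BV(\mathbb R)$ be supported in $[-\frac12,\frac12]$, with $\int e(s)s^j\,ds=0$ for $0\le j\le L-2$. For each $\ell$ there is $v$, supported in $D$, such that $T_\ell v=e$, $T_jv=0$ for $j\ne\ell$, and*
$$\mathrm{TV}(v)\le\mathrm{TV}(e)+O(\|e\|_1),\qquad\|v\|_\infty=O(\|e\|_\infty),\qquad\int v=0.$$

*Proof.* Use the coordinates $s=x\cdot\theta_\ell$ and $t=x\cdot\theta_\ell^\perp$. The moment conditions give $e=h^{(L-1)}$, with $h$ supported in $[-\frac12,\frac12]$. Let $\chi$ be a smooth probability density supported in the same interval.

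For $j\ne\ell$, differentiation along $\theta_j^\perp$ is a nonzero multiple of some operator $\partial_s+c_j\partial_t$. Set
$$v=\prod_{j\ne\ell}(\partial_s+c_j\partial_t)\,[h(s)\chi(t)]=e(s)\chi(t)+\sum_{i=1}^{L-1}a_i\,h^{(L-1-i)}(s)\chi^{(i)}(t).$$
The first expression gives $T_jv=0$. The second gives $T_\ell v=e$ and the stated bounds. ∎

Fix a smooth, radial, radially nonincreasing function $u_*\ge0$, supported in $|x|\le\frac14$, with $\mathrm{TV}(u_*)=1$. Both constructions start from a multiple $u_0=au_*$ and preserve its integral.

### B.1 Exact ghosts.

Take $a=1/(10L)$. The projection $p=T_\ell u_0$ is unimodal and independent of $\ell$, and $\mathrm{TV}(p)\le a$. Choose a compact interval $J$ on which $p'>0$. Choose smooth functions $\varphi_0,\dots,\varphi_{L-2}$, supported inside $J$, with $\int\varphi_i(s)s^j\,ds=\delta_{ij}$. For $y\in[-\lambda,\lambda]^{L-1}$, put
$$p_y=p+\sum_iy_i\varphi_i,\qquad q_y=\lambda\lfloor p_y/\lambda+\tfrac12\rfloor.$$
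For small $\lambda$, each $p_y$ is strictly increasing on $J$. Hence $q_y$ is unimodal and depends continuously on $y$ in $L^1$. The continuous map
$$y\mapsto\Big(\int(p_y-q_y)\,s^j\,ds\Big)_{0\le j\le L-2}$$
sends the cube into itself, so it has a fixed point by Brouwer's theorem.

At the fixed point, $e=q_y-p$ satisfies the moment conditions of Lemma B.1. Also $\mathrm{TV}(e)\le2a+\lambda$ and $\|e\|_\infty=O(\lambda)$. Apply the lemma in every direction, and let $u=u_0+\sum_\ell v_\ell$. Then $T_\ell u=q_y$ takes values in $\lambda\mathbb Z$ for every $\ell$, and
$$\mathrm{TV}(u)\le(2L+1)a+O(\lambda)\le\tfrac13.$$
Since $\int u=a\int u_*$ and $\|u-u_0\|_\infty=O(\lambda)$, part 1 of Theorem 4.1 follows.

### B.2 Sharing variation among $m$ directions.

Take $a=m/(250L)$, and set
$$\tau=\lambda^{1/(2m)},\qquad r_i=\tau^{2i-1},\qquad\epsilon_i=\tau^{2i}.$$
Divide the directions into at most $2L/m$ blocks, each consisting of at most $m$ consecutive directions.

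*One block.* Let $\vartheta_1,\vartheta_2,\dots$ be the directions of a block, in order. In the coordinates $s=x\cdot\vartheta_i$ and $t=x\cdot\vartheta_i^\perp$, let $P_i$ average a function in $s$ over each cell of the grid $r_i\mathbb Z$. Define
$$U_0=u_0,\qquad U_i=\Phi_{\epsilon_i}*P_iU_{i-1}.$$
Neither averaging nor convolution increases the variation in $s$ or in $t$. Put $\nu_i(f)=\|\partial_{\vartheta_i}f\|_1+\|\partial_{\vartheta_i^\perp}f\|_1$. Consecutive directions differ by the angle $\pi/L$, so for $i\ge2$,
$$\nu_i(U_i)\le\nu_i(U_{i-1})\le(1+\pi/L)\,\nu_{i-1}(U_{i-1}).$$
Also $\nu_1(U_1)\le\sqrt2\,a$. For all $i\ge0$ we conclude that
$$\mathrm{TV}(U_i)\le\sqrt2\,e^\pi a\le33a,\qquad\|\nabla^2U_i\|_1\le C/\epsilon_i.\tag{B.1}$$
The first bound does not depend on the length of the block.

Next we show that step $i$ barely affects the other projections. The operator $P_i$ commutes with $\partial_{\vartheta_i^\perp}$ and satisfies $\|P_if-f\|_1\le r_i\|\nabla f\|_1$. By (B.1),
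$$\|\partial_{\vartheta_i^\perp}(U_i-U_{i-1})\|_1\le(r_i+\epsilon_i)\|\nabla^2U_{i-1}\|_1=O(\tau).$$
If $\theta_\ell\ne\vartheta_i$, write $\theta_\ell=\alpha\vartheta_i^\perp+\alpha'\theta_\ell^\perp$. Since $T_\ell\partial_{\theta_\ell^\perp}=0$, we have $(T_\ell f)'=\alpha T_\ell\partial_{\vartheta_i^\perp}f$. Therefore
$$\mathrm{TV}\big(T_\ell(U_i-U_{i-1})\big)=O(\tau)\qquad(\theta_\ell\ne\vartheta_i).\tag{B.2}$$
If $\theta_\ell=\vartheta_i$, then $T_\ell U_i$ is locally constant outside $S_\ell=r_i\mathbb Z+[-\epsilon_i,\epsilon_i]$. The set $S_\ell\cap[-1,1]$ has measure $O(\tau)$.

*All blocks.* Let $U=u_0+\sum_{\rm blocks}(U_{\rm last}-u_0)$. For small $\lambda$ it is supported in $|x|\le\frac13$, and
$$\int U=\int u_0,\qquad\mathrm{TV}(U)\le69aL/m<0.3,\qquad|U|\le C.$$
Let $\theta_\ell$ be the $i$th direction of its block. Then $U-U_i$ is a sum of increments belonging to other directions, so (B.2) gives
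$$\int_{\mathbb R\setminus S_\ell}|(T_\ell U)'|=O(\tau).\tag{B.3}$$

*Rounding.* Consider the components $J$ of $\mathbb R\setminus S_\ell$ that meet $[-\frac13,\frac13]$. For each of them choose $c_J\in\lambda\mathbb Z$ within $\lambda$ of some value of $T_\ell U$ on $J$. Put
$$\tilde e_\ell=\sum_J(c_J-T_\ell U)1_J.$$
There are $O(1/r_i)$ such components, each of length at most $r_i\le\tau$, and $\lambda/r_i\le\tau$. With (B.3), this yields
$$\sum_J\sup_J|\tilde e_\ell|=O(\tau),\qquad\mathrm{TV}(\tilde e_\ell)=O(\tau),\qquad\|\tilde e_\ell\|_1=O(\tau^2).$$

To cancel the first $L-1$ moments of $\tilde e_\ell$, add a linear combination of the indicators of $L-1$ intervals of length $\tau$, centred at fixed distinct points of $(-\frac12,\frac12)$. Their moment matrix, divided by $\tau$, converges to an invertible Vandermonde matrix. The required coefficients are therefore $O(\tau)$. The resulting function $e_\ell$ has variation $O(\tau)$ and satisfies the hypotheses of Lemma B.1.

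Let $v_\ell$ be the corrections given by the lemma, and put $u=U+\sum_\ell v_\ell$. For small $\lambda$, we have $\mathrm{TV}(u)\le\frac13$, $|u|\le C$ and $\int u\ge cm/L$. Each $T_\ell u$ lies in $\lambda\mathbb Z$ outside a set of measure $O(\tau)$. Consequently
$$\|g(u)-1\|=O(\sqrt\tau)=O(\lambda^{1/(4m)})\le\lambda^{1/(5m)}.$$
There are only $L$ possible values of $m$, so the threshold on $\lambda$ depends only on $L$. This proves part 2 of Theorem 4.1. ∎

### B.3 Proof of Theorem 3.1.

Choose $\lambda_0(L)$ so that Theorem 4.1 applies, and so that $\log^2n/\sqrt n\le1/L$ whenever $n\ge\log_2(1/\lambda_0)$. Then $\varepsilon\le\beta\le2\varepsilon$, and Theorem 3.2 gives the upper bounds.

If $\kappa<6$, the lower bounds follow from part 1 of Theorem 4.1. Otherwise take $m=\min\{L,\lfloor(\kappa-1)/5\rfloor\}$. Then $\eta=\lambda^{1/(\kappa-1)}\ge\lambda^{1/(5m)}$ and $m/L\ge\varepsilon/11$, so they follow from part 2. ∎

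## C Proof of Theorem 4.2

We construct a function whose integral along a line nearly equals the number of segments that the line meets, among $K$ equally spaced segments through the origin. Put
$$G(x)=\frac{\operatorname{arsinh}(x_1/|x_2|)}{\pi^2|x|},\qquad f(x)=G(x_1+\tfrac14,x_2)-G(x_1-\tfrac14,x_2).$$
For the modified Bessel function $\mathsf K_0$ and $y>0$, we have [15]
$$\int_0^\infty \mathsf K_0(yt)\sin(st)\,dt=\frac{\operatorname{arsinh}(s/y)}{\sqrt{s^2+y^2}}.$$
Together with $\int e^{ix_2\xi_2}|\xi|^{-1}d\xi_2=2\mathsf K_0(|\xi_1x_2|)$, this gives $\widehat G(\xi)=-i\operatorname{sgn}(\xi_1)/|\xi|$. Hence
$$\hat f(\xi)=\frac{2\sin(|\xi_1|/4)}{|\xi|}.\tag{C.1}$$
On the line through the origin at angle $\alpha$, this is the one-dimensional Fourier transform of the indicator of $\{|s|\le|\cos\alpha|/4\}$.

For $K\ge2$, let $f_K$ be the sum of the rotations of $f$ by $\pi j/K$, for $1\le j\le K$. Put $\epsilon=K^{-2}$ and $h=f_K*\Phi_\epsilon$. Let $\zeta$ be a smooth radial cutoff, supported in $D$ and equal to $1$ on $|x|\le\frac34$. Write $v=\zeta h$ and $w=(1-\zeta)h$.

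*Mass.* By (C.1), the angular average of $f$ is an average of the kernels with Fourier transforms $2\sin(t|\xi|)/|\xi|$, where $t=|\cos\alpha|/4$. Such a kernel equals $\pi^{-1}(t^2-|x|^2)^{-1/2}$ on $|x|<t$, vanishes elsewhere, and has integral $2t$. Thus the angular average of $f$ vanishes for $|x|>\frac14$, and $\int v=K/\pi$.

*Variation.* Direct calculation gives
$$|G(x)|\le\frac C{|x|}\log\frac{2|x|}{|x_2|},\qquad|\nabla G(x)|\le\frac C{|x||x_2|}.$$
Treating the regions $|x_2|>2\epsilon$ and $|x_2|\le2\epsilon$ separately, we obtain
$$\int_{|x|\le2}|\nabla(G*\Phi_\epsilon)|\le\int_{|x|\le3,\,|x_2|>\epsilon}|\nabla G|+\frac C\epsilon\int_{|x|\le3,\,|x_2|\le3\epsilon}|G|\le C\log^2K.$$
Since $G$ is locally integrable, it follows that $\mathrm{TV}(v)\le CK\log^2K$.

*The discarded part.* Use polar coordinates $(r,\alpha)$ with $r\ge\frac12$. We have
$$f(x)=\int_{-1/4}^{1/4}\partial_1G(x_1+t,x_2)\,dt,\qquad\pi^2\partial_1G=\frac1{|x|^2}-\frac{x_1}{|x|^3}\operatorname{arsinh}\frac{x_1}{|x_2|}.$$
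Consequently
$$|f|\le Cr^{-2}\log\frac2{|\sin\alpha|},\qquad|\partial_\alpha f|\le\frac{Cr^{-2}}{|\sin\alpha|}.$$
For $|m|\ge2$, the $m$th angular Fourier coefficient of $f$ is therefore at most $Cr^{-2}\log|m|/|m|$. To see this, integrate directly where $|\sin\alpha|\le1/|m|$, and integrate by parts elsewhere.

Since $f$ is even, summing its rotations multiplies the coefficients with $m\in2K\mathbb Z$ by $K$ and removes all others. The coefficient with $m=0$ vanishes for $r\ge\frac12$. Parseval's identity gives
$$\int_0^{2\pi}|f_K(r,\alpha)|^2d\alpha\le Cr^{-4}\log^2K.$$

For $k\ge0$, let $w_k$ be the restriction of $w$ to $2^{k-1}<|x|\le2^k$. Then $\|w_k\|_2\le C2^{-k}\log K$, and $w_k$ contains only angular frequencies with $|m|\ge2K$. Hence $w_k=\partial_\alpha W_k=\operatorname{div}(x^\perp W_k)$, where $W_k$ is supported in the same annulus and $\|W_k\|_2\le\|w_k\|_2/(2K)$. This gives $\|w_k\|_{\dot H^{-1}}\le C2^kK^{-1}\|w_k\|_2$. Interpolating with $L^2$ and summing over $k$, we find
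$$\|w\|_{\dot H^{-1/2}}\le C\sum_{k\ge0}(2^k/K)^{1/2}\,2^{-k}\log K\le\frac{C\log K}{\sqrt K}.\tag{C.2}$$

*Exit waves.* Let $T_\alpha$ denote projection at angle $\alpha$. By (C.1), the restriction of $\hat h$ to the line at angle $\alpha$ is the Fourier transform of a function $q_\alpha$. This function is a sum of $K$ interval indicators, mollified at scale $\epsilon$. It is integer-valued outside a set of measure at most $4K\epsilon=4/K$.

The Fourier slice theorem and Plancherel's identity give
$$\int_0^\pi\|T_\alpha v-q_\alpha\|_2^2\,d\alpha=C\|w\|^2_{\dot H^{-1/2}}.$$
Together with (C.2), this yields
$$\frac1\pi\int_0^\pi\|e^{2\pi iT_\alpha v}-1\|_2^2\,d\alpha\le\frac{C\log^2K}K.$$
Averaging over rotations shows that some rotation of $v$ satisfies the same bound for the mean over the $L$ measured angles.

Let $u$ be $\lambda$ times this rotation, and take $K=\lfloor c_0/(\lambda\log^2(1/\lambda))\rfloor$ with $c_0$ a small absolute constant. Then
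$$\mathrm{TV}(u)\le\tfrac13,\qquad\int u\ge\frac c{\log^2(1/\lambda)},\qquad\|g(u)-1\|\le C\sqrt\lambda\,\log^2(1/\lambda).$$
This proves Theorem 4.2. ∎
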